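\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[The Optimal Error of Gaussian Mixtures]{Flat Ellipsoids and the Optimal Error of
Gaussian Mixture Variational Inference for Tame Posteriors in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number $K$ of components sets both the cost and the attainable accuracy of Gaussian
mixture variational inference. We show that, in fixed dimension, this trade-off is governed by
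one local, affine-invariant quantity: the posterior mass of the largest ellipsoid around a point
on which the potential varies by at most one. For every polynomial potential and every $K$, the
distribution of this quantity determines the smallest reverse Kullback--Leibler divergence, up
to an additive constant depending only on the dimension and the degree. It also determines the
number of components needed in total variation, up to constant factors and a constant change of
the tolerance, for every family of continuous potentials definable in an o-minimal structure.
This includes Neal's funnel and discretized Darcy flow. The constants do not depend on the data,
the noise level or the conditioning. We then consider small-noise posteriors with a Gaussian
prior and a polynomial misfit with a compact sublevel set, allowing arbitrary singularities. At
inverse noise variance $n$, we find the $\log n$ coefficient of the best evidence lower bound with
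$n^s$ components and prove a limit law for the optimal error. We also show that
$O(n^{(d-1)/4})$ components achieve any fixed accuracy in dimension $d$, and that this exponent
cannot be improved. The results concern the best mixture, not the convergence of an algorithm
to it.
\end{abstract}

\maketitle

\section{Introduction}

Variational inference approximates a density
\[
\pi(\theta)=Z^{-1}e^{-\Phi(\theta)},\qquad \theta\in\R^d,
\]
by a member of a tractable family. In Bayesian inverse problems, nonlinearity and
non-identifiability produce posteriors that are curved, multiscale, or concentrated near a
singular set. For such targets, Che, Chen, Huang, Mao and Wang \cite{che} developed a stable,
derivative-free and affine-invariant method, GMBBVI, which optimizes over the class
$\mathcal G_K$ of mixtures of at most $K$ Gaussians with free weights, means and covariances.
Each iteration spends one batch of evaluations of $\Phi$ on each component.

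Their convergence theory treats Gaussian targets and well-separated Gaussian mixtures. Their
experiments go much further, to a ring, a banana, a funnel and a Darcy flow posterior, where
the components are expected to follow the local shape of the target. They leave the
approximation properties of mixtures as a direction for future work. However well the
optimization is done, its error is at least
\begin{equation}\label{eq:errors}
\KL_K(\pi)=\inf_{\rho\in\mathcal G_K}\KL[\rho\Vert\pi],\qquad
\TV_K(\pi)=\inf_{\rho\in\mathcal G_K}\TV(\rho,\pi),
\end{equation}
where $\TV(\rho,\pi)=\sup_A|\rho(A)-\pi(A)|$. We ask which property of $\Phi$ determines these
numbers, and how large $K$ must be as the posterior concentrates.

The answer turns out to be local. At each point $\theta$, take the largest ellipsoid on which
$\Phi$ is nearly constant, and let $N(\theta)$ be the reciprocal of its approximate mass. Then
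$K$ Gaussians can represent the part of the posterior where $N\lesssim K$, and essentially
nothing else. The difficulty is that these ellipsoids may change their orientation and
eccentricity abruptly. Arbitrary families of thin ellipsoids can overlap as in Besicovitch's
construction, so ordinary covering arguments do not apply.

\subsection{Contributions}
\begin{enumerate}
\item For any tame family of continuous potentials (Section~\ref{ssec:tame}), we give upper and
lower bounds on $\TV_K$ in terms of the law of $N$ under $\pi$. They match up to an additive
error $O(\eta)$ and a rescaling of $K$ by a power of $\eta$, uniformly over the family
(Theorem~\ref{thm:tv}).
\item For all polynomial potentials of given degree in a given dimension, we give a formula for
$\KL_K$ with bounded additive error, valid for every $K$. A second estimate resolves small
errors (Theorem~\ref{thm:kl}).
\item For small-noise posteriors with a polynomial misfit, a compact sublevel set and a Gaussian
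prior, we determine the asymptotics of $\KL_K$ for fixed and for polynomially growing $K$
(Theorem~\ref{thm:noise}). We prove that no such posterior needs more components, in order of
magnitude, than a thin spherical shell (Theorem~\ref{thm:universal}).
\end{enumerate}
The constants depend on the dimension, and we do not make that dependence explicit.

\subsection{Preliminaries and literature review}

\subsubsection{Approximation by Gaussian mixtures}
Jaakkola and Jordan \cite{jj} observed that $K$ components improve on a single one by at most
$\log K$ in reverse KL divergence. Huix, Korba, Durmus and Moulines \cite{huix}, following Li
and Barron \cite{libarron}, give upper bounds in $K$ for mixtures with a common fixed variance.
Upper bounds under smoothness assumptions appear in \cite{kruijer}, and anisotropic Gaussians are
used for $L^2$ approximation in the plane in \cite{erb}. To our knowledge, earlier work gives no
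two-sided description of \eqref{eq:errors} for each target in a comparably large class. The cost
of finding an optimal approximation is a separate question; see \cite{park} for $K=1$.

\subsubsection{Singular posteriors}
A single Gaussian is accurate for regular, concentrated posteriors \cite{kr}. In singular models
the evidence behaves like $n^{-\lambda}(\log n)^{\nu-1}$, where $\lambda$ is the real log
canonical threshold and $\nu$ is its multiplicity \cite{watanabe}. Variational free energies
have been analyzed for particular models, for example in \cite{ww}. Bhattacharya, Pati and
Plummer \cite{bpp} show that mean-field inference recovers $\lambda$ for a model written in
normal form. That form generally requires a resolution of singularities. We work in the original
coordinates, as a black-box method must.

\subsubsection{Geometric tools}
Our ellipsoids are nonconvex analogues of the Macbeath regions used in cap coverings of convex
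bodies \cite{bl}. The exponent in Theorem~\ref{thm:universal} is the one familiar from
approximation by polytopes \cite{dudley}. To control overlaps we use two facts: a tame map has
boundedly many isolated preimages, and the Jacobian of a motion along straight lines is a
polynomial in time. This combination comes from the work of Katz and Rogers on the polynomial
Wolff axioms \cite{katzrogers}. Here we develop it into a total variation estimate
(Lemma~\ref{lem:shift}) and an envelope inequality for Gaussians (Lemma~\ref{lem:envelope}).
The passage from a continuous mixture to a finite one is the soft covering argument of
information theory \cite{hanverdu}.

\subsection{Organization}
Section~\ref{sec:flat} defines $N$ and the mixtures that attain our bounds.
Section~\ref{sec:theory} states the theorems, Section~\ref{sec:models} works out two model
problems, and Section~\ref{sec:conclusions} concludes. The proofs are in the appendices.

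\section{Flat ellipsoids and locally fitted mixtures}\label{sec:flat}

Throughout, $\Phi:\R^d\to\R$ is continuous and $Z<\infty$. We write $B$ for the closed unit ball,
$|A|$ for Lebesgue measure, and $\gamma$ for the standard Gaussian density or measure.

\subsection{The local component count}
An invertible matrix $L$ is \emph{flat at} $\theta$ if
\[
|\Phi(\theta+Lu)-\Phi(\theta)|\le1\qquad\text{for all }u\in B.
\]
Define
\begin{equation}\label{eq:N}
v(\theta)=\sup\{|\det L|:L\text{ is flat at }\theta\},\qquad
N(\theta)=\frac1{\pi(\theta)v(\theta)},\qquad F(M)=\pi(N\le M).
\end{equation}
Continuity gives $v>0$. The ellipsoid $\theta+LB$ of a flat matrix has mass at least
$e^{-1}|B|\,\pi(\theta)|\det L|$, so $v<\infty$ and $N\ge|B|/e$. Informally, $N(\theta)$ is the
number of ellipsoids like the best one at $\theta$ that would add up to unit mass. The function
$F$ is unchanged by invertible affine changes of variables.

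\subsection{Tame families}\label{ssec:tame}
Fix an o-minimal expansion of the real exponential field, such as $\R_{\mathrm{an},\exp}$
\cite{vdd,vdm}. A \emph{tame family} is a collection of continuous potentials $\Phi_a$ with
$\int e^{-\Phi_a}<\infty$, all obtained from one definable function
$(a,\theta)\mapsto\Phi_a(\theta)$ with a finite-dimensional parameter $a$.

Any fixed finite formula built from arithmetic, comparisons, $\exp$ and $\log$ is definable.
Polynomial potentials of degree at most $D$ therefore form a tame family. So do Gaussian mixture
targets with a given number of modes, Neal's funnel, and the Darcy flow posterior of \cite{che}
on a fixed grid. The data, the noise covariance and the prior covariance can all be included in
$a$. Constants that depend only on the family are thus uniform in them.

\subsection{Locally fitted mixtures}
Choose, definably in $\theta$, a flat matrix $L(\theta)$ with $|\det L(\theta)|\ge v(\theta)/2$.
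Given $\eta\in(0,1]$ and $M$ with $F(M)>0$, draw $X_1,\dots,X_K$ independently from $\pi$
conditioned on $\{N\le M\}$, and set
\begin{equation}\label{eq:mixture}
q_\theta=\cN\bigl(\theta,\eta^2L(\theta)L(\theta)^T\bigr),\qquad
\rho=\frac1K\sum_{k=1}^Kq_{X_k}.
\end{equation}
The weights are equal and each covariance is chosen without reference to the others.
Nevertheless, these mixtures attain the upper bounds in Theorem~\ref{thm:tv} and
Theorem~\ref{thm:kl}(a),(b).

\section{Theoretical results}\label{sec:theory}

\subsection{Total variation for tame potentials}
The first theorem identifies $F(K)$ as the fraction of the posterior that $K$ Gaussians can
represent. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:tv}
For every tame family there is a constant $C$ such that, for every member $\pi$, every $K\ge1$
and every $\eta\in(0,1]$,
\[
F(\eta^{d+2}K)-C\eta\;\le\;1-\TV_K(\pi)\;\le\;F(\eta^{-d-2}K)+C\eta .
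\]
\end{theorem}

\begin{remark}
For $0<\delta<1/2$, let $M_\delta=\inf\{M:F(M)\ge1-\delta\}$, and let $K_\delta$ be the least $K$
with $\TV_K\le\delta$. Taking $\eta$ proportional to $\delta$ gives
\[
c\,\delta^{d+2}M_{2\delta}\le K_\delta\le C\delta^{-d-2}M_{\delta/2},
\]
with constants depending only on the family. The required number of components is thus
comparable to a quantile of $N$.
\end{remark}

\begin{remark}
Some restriction on $\Phi$ is necessary. Raise a Gaussian potential by $3$ on very thin walls
along a fine grid, keeping it continuous. The target stays close to a Gaussian in total
variation, while $N$ becomes arbitrarily large on most of its mass.
\end{remark}

\subsection{Reverse KL divergence for polynomial potentials}
The variational objective also depends on the tails of the components. For polynomial potentials
these are controlled by flatness. Put
\begin{equation}\label{eq:Gamma}
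\Gamma(K)=\inf_{M>0}\max\Bigl\{\log\frac1{F(M)},\ \log\frac MK\Bigr\}.
\end{equation}
The first term is the cost of restricting to $\{N\le M\}$. The second is the cost of having too
few components for that region. The next theorem is also proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:kl}
There is a constant $C=C(d,D)$ such that the following hold for every polynomial $\Phi$ of
degree at most $D$ with $Z<\infty$, and every $K\ge1$.
\begin{enumerate}
\item[(a)] $|\KL_K(\pi)-\Gamma(K)|\le C$.
\item[(b)] For every $\eta\in(0,1]$,
\[
F(\eta^{d+2}K)-C\sqrt\eta\;\le\;e^{-\KL_K(\pi)}\;\le\;F(\eta^{-d-2}K)+C\sqrt\eta .
\]
\item[(c)] $|\KL_1(\pi)-\log\inf_\theta N(\theta)|\le C$, and
$\KL_1-\log K\le\KL_K\le\KL_1$.
\end{enumerate}
\end{theorem}

The last pair of inequalities is the bound of \cite{jj}, included for later use.

\begin{remark}
For polynomials, replacing flatness by the condition
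$\mathrm{Var}_{\cN(\theta,LL^T)}(\Phi)\le1$ changes $N$ by a bounded factor; see (P2) in
Appendix~\ref{app:tools}. This variance can be estimated from the same function values that
GMBBVI uses to update a component.
\end{remark}

\subsection{The small-noise limit}
Let $n$ be the inverse noise variance, or the sample size, and let $f$ be the misfit.

\begin{assumption}\label{ass:noise}
The function $f$ is a polynomial on $\R^d$ with $\min f=0$, the set $\{f\le1\}$ is compact, and
\[
\pi_n=Z_n^{-1}e^{-\Phi_n},\qquad \Phi_n(\theta)=nf(\theta)+\tfrac12|\theta|^2 .
\]
\end{assumption}

The zero set of $f$ may have any dimension less than $d$ and any singularities. Define
$\lambda$ and $\nu$ by $Z_n\asymp n^{-\lambda}(\log n)^{\nu-1}$. For $0<t\le1$, let
\[
\omega_t(\theta)=\sup\{|\det L|:f\le t\text{ on }\theta+LB\},
\]
with $\omega_t(\theta)=0$ if $f(\theta)>t$. Define $\lambda_G$, and $\alpha(b)$ for rational $b$, by
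\begin{equation}\label{eq:exponents}
\sup_\theta\omega_t(\theta)\asymp t^{\lambda_G},\qquad
|\{\omega_t\ge t^b\}|=t^{\alpha(b)+o(1)}\qquad(t\to0).
\end{equation}
We set $\alpha(b)=\infty$ if the last volume vanishes for small $t$. Thus $\lambda$ measures the
volume of the sublevel set of $f$, while $\lambda_G$ measures its largest inscribed ellipsoid.
Appendix~\ref{app:noise} shows that these exponents exist and are rational when finite, and
proves the next two theorems.

\begin{theorem}\label{thm:noise}
Under Assumption~\ref{ass:noise}, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] For fixed $K$,
\[
\KL_K(\pi_n)=(\lambda_G-\lambda)\log n+(\nu-1)\log\log n+O(1).
\]
\item[(b)] For $s\ge0$ and $K=\lceil n^s\rceil$,
\[
\frac{\KL_K(\pi_n)}{\log n}\to\Lambda(s)-\lambda,\qquad
\Lambda(s)=\inf_{b\in\Q}\max\{\alpha(b),\,b-s\}.
\]
\item[(c)] Under $\pi_n$, the variable $\log N/\log n$ converges in law to a distribution on
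$[0,(d-1)/4]$. Let $F_\infty$ be its distribution function. If $s>0$ is a continuity point of
$F_\infty$ and $K=\lceil n^s\rceil$, then
\[
\TV_K(\pi_n)\to1-F_\infty(s),\qquad \KL_K(\pi_n)\to-\log F_\infty(s)\in[0,\infty].
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The best evidence lower bound is $\log Z_n-\KL_K$. For fixed $K$ it equals
$-\lambda_G\log n+O(1)$, so it penalizes a model by $\lambda_G$ in place of $\lambda$ and has no
$\log\log n$ term. Its error stays bounded exactly when $\lambda_G=\lambda$ and $\nu=1$. With
$n^s$ components, the penalty is $\Lambda(s)$.
\end{remark}

\begin{theorem}\label{thm:universal}
Under Assumption~\ref{ass:noise}, for each $\epsilon>0$ there is $C=C(f,\epsilon)$ such that
\[
\KL_K(\pi_n)\le\epsilon\qquad\text{for all large $n$ and all }K\ge C\,n^{(d-1)/4}.
\]
The exponent is optimal. If $d\ge2$, $f=(|\theta|^2-1)^2$ and $K=o(n^{(d-1)/4})$, then
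$\TV_K(\pi_n)\to1$ and $\KL_K(\pi_n)\to\infty$.
\end{theorem}

\section{Model problems}\label{sec:models}

We use two facts from Appendix~\ref{app:noise}. The variable $nf$ is tight in $(0,\infty)$ under
$\pi_n$. On the set $\{1/T\le nf\le T\}$, for large $n$,
\begin{equation}\label{eq:typical}
N(\theta)\asymp Z_n/\omega_{2f(\theta)}(\theta),
\end{equation}
with constants depending only on $T$ and $f$.

\subsection{A spherical shell}\label{ssec:sphere}
Let $f=(|\theta|^2-1)^2$ with $d\ge2$. For $d=2$ this is the misfit of the circular test problem
in \cite{che}. Here $Z_n\asymp n^{-1/2}$, and $\{f\le t\}$ is a shell of width
$\delta\asymp\sqrt t$.

A convex subset of the shell can be separated from the inner ball by a hyperplane. It therefore
lies in a cap of height $\delta$ and has volume $O(\delta^{(d+1)/2})$. Conversely, at any point
with $f\le t/2$, the shell contains an ellipsoid with radial semi-axis $c\delta$ and tangential
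semi-axes $c\sqrt\delta$. Hence $\lambda_G=(d+1)/4$, and \eqref{eq:typical} gives
$N\asymp n^{(d-1)/4}$ on $\{1/T\le nf\le T\}$. The upper bounds in Theorem~\ref{thm:tv} and
Theorem~\ref{thm:kl}(b), with $n\to\infty$ and then $\eta\to0$, prove the optimality statement of
Theorem~\ref{thm:universal}.

\subsection{Two crossing rings}
A singularity can spread the transition over a whole range of exponents. In $\R^2$, let
\[
f=g_1^2g_2^2,\qquad g_1=|\theta-(1,0)|^2-2,\qquad g_2=|\theta+(1,0)|^2-2 .
\]
The circles cross transversally at $(0,\pm1)$, where $(g_1,g_2)$ are local coordinates.
Integration in these coordinates gives $Z_n\asymp n^{-1/2}\log n$, and the region away from the
crossings contributes only $O(n^{-1/2})$. The same integration shows that
$r=\max_i|g_i|$ and $\delta=\min_i|g_i|$ satisfy
\[
\Bigl(\frac{\log r}{\log n},\frac{\log\delta}{\log n}\Bigr)\Rightarrow
\Bigl(-\frac U4,\,-\frac12+\frac U4\Bigr),\qquad U\text{ uniform on }[0,1].
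\]

Suppose $|g_1(\theta)|=\delta$, and consider an ellipse centered at $\theta$ on which
$f\le2f(\theta)$. On any ellipse, $\sup|g_1g_2|\ge c\sup|g_1|\sup|g_2|$, by compactness in the
space of quadratics. So $|g_1|\le C\delta$ and $|g_2|\le Cr$ on our ellipse. Its area is
therefore at most $C\delta r$, and at most $C\delta^{3/2}$ by Section~\ref{ssec:sphere}. The
ellipse with normal semi-axis $c\delta$ and tangential semi-axis $c\min\{r,\sqrt\delta\}$ attains
the smaller of these bounds. By \eqref{eq:typical},
\[
\frac{\log N}{\log n}\Rightarrow\Bigl(\frac14-\frac{3U}8\Bigr)_+,\qquad
F_\infty(s)=\frac{1+8s}3\quad(0\le s\le\tfrac14).
\]
A disc of radius $ct^{1/4}$ at a crossing lies in $\{f\le t\}$, so $\lambda_G=\lambda=1/2$.
Theorem~\ref{thm:noise} now gives $\KL_K=\log\log n+O(1)$ for fixed $K$, and
\[
\KL_{\lceil n^s\rceil}(\pi_n)\to\log\frac3{1+8s},\qquad
\TV_{\lceil n^s\rceil}(\pi_n)\to\frac23(1-4s)\qquad(0<s\le\tfrac14).
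\]
Any positive power of $n$ makes the KL error bounded, but no exponent below $1/4$ makes it
vanish.

\section{Conclusions}\label{sec:conclusions}
For tame posteriors in fixed dimension, fitting each covariance to the local geometry is optimal
up to constants, and the law of $N$ determines how many components are needed. For polynomial
potentials, it also determines the optimal variational objective up to a bounded error.

Three questions remain. Our constants come from o-minimal finiteness theorems, and their growth
with $d$ is not addressed. The KL upper bounds use polynomial growth, so for the funnel and Darcy
flow we obtain the characterization only in total variation. Finally, \eqref{eq:mixture} uses
samples from $\pi$ and is an existence proof. We have not shown that GMBBVI reaches the optimal
error; $\Gamma(K)$ provides the benchmark for such a result.

\appendix

\section{Motions along straight lines}\label{app:tools}

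An object is \emph{uniformly definable} if it is given by one fixed first-order formula in the
structure, with finitely many real parameters. These may include $a$, $Z$, $K$, $M$ and $\eta$.
Constants $c,C>0$ depend on the formula but not on the parameters. We use the following standard
facts \cite{vdd}.
\begin{enumerate}
\item[(O1)] A uniformly definable family of nonempty sets has a uniformly definable selection.
\item[(O2)] A uniformly definable set has at most $C$ connected components. A uniformly definable
function of one variable is monotone on each of at most $C$ intervals that partition its domain.
\item[(O3)] A uniformly definable map on $\R^d$ is $C^1$ outside a closed null set. This set and
the derivative are uniformly definable. The boundary of a definable set is null.
\end{enumerate}
A preimage at which the Jacobian is nonzero is isolated in its fiber. So (O2) and the area
formula give, for every uniformly definable map $T$ between subsets of $\R^d$ and every
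measurable $\phi\ge0$,
\begin{equation}\label{eq:area}
\int\phi(T(\theta))\,|\det\nabla T(\theta)|\,\dd\theta\le C\int\phi .
\end{equation}

We also need three facts about polynomials. The first two follow from equivalence of norms in
finite dimension, with an affine rescaling for (P1).
\begin{enumerate}
\item[(P1)] If $P$ is a univariate polynomial of degree at most $d$, and $J\subset[-1,1]$ is an
interval of length $\tau$, then $\max_{[-1,1]}(|P|+|P'|)\le C\tau^{-d-1}\int_J|P|$.
\item[(P2)] If $Q$ has degree at most $D$ on $\R^d$, then its standard deviation $\sigma$ under
$\gamma$ is comparable to its oscillation on $B$, and
$|\nabla Q(u)|\le C\sigma(1+|u|)^{D-1}$.
\item[(P3)] If $Q$ has degree at most $d$ on $\R^d$ and $Q(0)=1$, then
$\gamma(|Q|\le t)\le Ct^{1/d}$.
\end{enumerate}
Fact (P3) follows from $\|Q\|_{L^2(\gamma)}\ge c$ and the Carbery--Wright inequality
$\gamma(|Q|\le t\|Q\|_{L^2(\gamma)})\le Ct^{1/d}$ \cite{cw}.

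Call a vector field $V$ \emph{$k$-flat} if $|\Phi(\theta+tV(\theta))-\Phi(\theta)|\le k$ for all
$\theta$ and $|t|\le1$. For any definable field, write
\[
T_s(\theta)=\theta+sV(\theta),\qquad P_\theta(s)=\det(I+s\nabla V(\theta)).
\]
Then $P_\theta$ is a polynomial of degree at most $d$, with $P_\theta(0)=1$ and
$P'_\theta(0)=\dv V(\theta)$. If $V$ is uniformly definable and $2$-flat, then
$\pi(\theta)\le e^2\pi(T_s\theta)$ for $0\le s\le1$. Hence (P1) and \eqref{eq:area} give
\begin{equation}\label{eq:jac}
\int\pi(\theta)\max_{[0,1]}|P_\theta'|\,\dd\theta
\le C\int_0^1\!\!\int\pi(T_s\theta)|P_\theta(s)|\,\dd\theta\,\dd s\le C .
\end{equation}

\begin{lemma}\label{lem:div}
If $V$ is uniformly definable, bounded and $2$-flat, then
$|\int\pi\,V\cdot\nabla\psi|\le C\|\psi\|_\infty$ for all $\psi\in C_c^1(\R^d)$. The constant
does not depend on $\sup|V|$.
\end{lemma}

\begin{proof}
\textbf{Step 1. The pointwise divergence.}
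Almost everywhere, $\dv(\pi V)=\pi(\dv V-V\cdot\nabla\Phi)$. By \eqref{eq:jac},
$\int\pi|\dv V|\le C$.

For the other term, fix an integer $j$. On $S_j=\{j<\Phi<j+1\}$, put $g=(\Phi-j)/2$ and consider
the maps
\[
\theta\mapsto\theta+(g(\theta)+t)V(\theta),\qquad|t|\le\tfrac12 .
\]
They take values in $\{|\Phi-j|\le3\}$ and change $\pi$ by a factor of at most $e^2$. Their
Jacobian
\[
Q_\theta(t)=\det\bigl(I+(g+t)\nabla V+V\nabla g^T\bigr)
\]
is a polynomial in $t$ of degree at most $d$, and
$Q_\theta(-g(\theta))=1+\frac12V\cdot\nabla\Phi$. Apply (P1), and then \eqref{eq:area} with
$\phi=\pi1_{\{|\Phi-j|\le3\}}$:
\[
\int_{S_j}\pi\,\bigl|1+\tfrac12V\cdot\nabla\Phi\bigr|
\le C\int_{-1/2}^{1/2}\int_{S_j}\pi(\theta)|Q_\theta(t)|\,\dd\theta\,\dd t
\le C\,\pi(|\Phi-j|\le3).
\]
Sum over $j$, noting that $\nabla\Phi=0$ almost everywhere on $\{\Phi\in\mathbb Z\}$. This gives
$\int|\dv(\pi V)|\le C$ for the almost-everywhere divergence.

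\textbf{Step 2. Discontinuities.}
Let $\Sigma$ be the closed null set outside which $V$ and $\Phi$ are $C^1$, and let
$\chi_\delta=\min\{1,(\dist(\cdot,\Sigma)/\delta-1)_+\}$. The field $\chi_\delta V$ is $2$-flat
and uniformly definable, with $\delta$ as a parameter. Moreover, $\pi\chi_\delta V$ is locally
Lipschitz. Integration by parts and Step 1 give
$|\int\pi\chi_\delta V\cdot\nabla\psi|\le C\|\psi\|_\infty$, with $C$ independent of $\delta$.
Let $\delta\to0$ and use dominated convergence.
\end{proof}

\begin{lemma}\label{lem:shift}
If $V$ is uniformly definable and $1$-flat, then $\TV((T_\eta)_\#\pi,\pi)\le C\eta$ for all
$\eta>0$.
\end{lemma}

\begin{proof}
We may assume $\eta\le1/2$. We may also assume that $V$ is bounded, by replacing it with
$V1_{\{|V|\le R\}}$ and letting the parameter $R$ tend to infinity.

Let $G$ be the set of points near which $V$ is $C^1$ and at which
$\max_{[0,1]}|P'_\theta|\le1/(2\eta)$. By \eqref{eq:jac}, $\pi(G^c)\le C\eta$. On $G$ we have
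$P_\theta(s)\ge1/2$ for $0\le s\le\eta$.

Fix such an $s$. The fibers of $T_s$ in $G$ are discrete, so they have at most $C$ points.
Ordering each fiber lexicographically splits $G$ into at most $C$ uniformly definable sets $G_i$
on which $T_s$ is injective. Define
\[
W_i(y)=\frac{\pi(\theta)}{\pi(y)P_\theta(s)}\,V(\theta)\qquad
\text{if }y=T_s\theta\text{ with }\theta\in G_i,
\]
and $W_i(y)=0$ otherwise. The scalar factor lies in $(0,2e]$. Thus, for $|t|\le1$, the point
$y+tW_i(y)/(4e)$ lies on the segment $\theta+[-1,1]V(\theta)$, and $W_i/(4e)$ is $2$-flat.
A change of variables and Lemma~\ref{lem:div} give, for $\psi\in C_c^1$,
\[
\Bigl|\frac{\dd}{\dd s}\int_G\psi(T_s\theta)\pi(\theta)\,\dd\theta\Bigr|
=\Bigl|\sum_i\int\pi\,W_i\cdot\nabla\psi\Bigr|\le C\|\psi\|_\infty .
\]
Integrate over $s\in[0,\eta]$, add the contribution of $G^c$, and take the supremum over
$\|\psi\|_\infty\le1$.
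\end{proof}

\section{Proofs of the approximation theorems}\label{app:main}

Fix $M$ with $p=F(M)>0$, and let $A=\{N\le M\}$. Let $X\sim\pi(\cdot\mid A)$ and $\xi\sim\gamma$
be independent, and put $Y=X+\eta L(X)\xi$. The density $\bar\rho$ of $Y$ is the mean of the
random mixture \eqref{eq:mixture}.

For fixed $\xi\ne0$, apply Lemma~\ref{lem:shift} to $V=L(\cdot)\xi/|\xi|$ with step $\eta|\xi|$.
Averaging over $\xi$ shows that $\int q_\theta\,\pi(\dd\theta)$ is within $C\eta$ of $\pi$ in total
variation. This density dominates $p\bar\rho$, so
\begin{equation}\label{eq:dom}
\int(p\bar\rho-\pi)_+\le C\eta .
\end{equation}
By \eqref{eq:N}, we also have
\begin{equation}\label{eq:height}
\sup q_\theta\le\frac C{\eta^dv(\theta)}\le\frac{CM}{\eta^d}\,\pi(\theta)\qquad(\theta\in A).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:tv}}

\textbf{Step 1. The construction.}
Take $M=\eta^{d+2}K$. If $F(M)=0$, the left inequality is trivial. Otherwise \eqref{eq:dom} gives
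$\int\min\{\bar\rho,\pi\}\ge p-C\eta$.

Let $\tilde q_\theta$ be the restriction of $q_\theta$ to $\theta+L(\theta)B$. The discarded mass
is $\gamma(\eta|\xi|>1)\le\eta\sqrt d$. By \eqref{eq:height} and flatness,
$\tilde q_\theta\le CM\eta^{-d}\pi$ everywhere. Hence $K^{-1}\sum_k\tilde q_{X_k}(y)$ has variance
at most $CM\eta^{-d}\pi(y)\bar\rho(y)/K$. Since $\int\sqrt{\pi\bar\rho}\le1$,
\[
\E\|\rho-\bar\rho\|_1\le2\eta\sqrt d+C\Bigl(\frac M{\eta^dK}\Bigr)^{1/2}\le C\eta .
\]
Some realization therefore has $1-\TV(\rho,\pi)=\int\min\{\rho,\pi\}\ge p-C\eta$.

\textbf{Step 2. Neighborhoods of boundaries.}
If $S$ is uniformly definable, then
\begin{equation}\label{eq:tube}
\gamma(\dist(\cdot,\partial S)<r)\le Cr .
\end{equation}
To see this, let $g=\min\{\dist(\cdot,\partial S),r\}$. Then $|\nabla g|=1$ almost everywhere on
the set in question. By (O2), the variation of $g$ on each coordinate line is at most $Cr$.
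Fubini's theorem gives $\sum_i\int|\partial_ig|\,\dd\gamma\le Cr$, which proves \eqref{eq:tube}.

\textbf{Step 3. The converse.}
We show that for every $\rho\in\mathcal G_K$ there is a set $G$ with
\begin{equation}\label{eq:G}
\rho(G^c)\le C\eta,\qquad\pi(G)\le F(\eta^{-d-2}K)+C\eta .
\end{equation}
The right inequality of the theorem follows, because
$\int\min\{\rho,\pi\}\le\pi(G)+\rho(G^c)$.

Take a component $q=\cN(m,LL^T)$, write $y=m+Lu$, and set
\[
h(u)=\log\bigl(K\eta^{-2}|\det L|\,\pi(y)\bigr),\qquad
H_q=\{y:|u|\le\eta^{-1/d},\ h(u)<0\}.
\]
Then $\pi(H_q)\le|B|\eta/K$. Also $\gamma(|u|>\eta^{-1/d})\le C\eta$, by Markov's inequality for
$|u|^d$.

For integers $j\ge0$, let $S_j=\{j\le h<j+1\}$ and $r_j=\eta e^{-j/d}$. If $u+r_jB\subset S_j$,
then $r_jL$ is flat at $y$, and
\[
N(y)\le\frac1{\pi(y)r_j^d|\det L|}\le\frac{Ke^{-j}}{\eta^2r_j^d}=\eta^{-d-2}K .
\]
The remaining points of $S_j$ are within $r_j$ of $\partial S_j$. By \eqref{eq:tube}, their total
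Gaussian measure over all $j$ is at most $C\sum_jr_j\le C\eta$. So $q$ gives mass at least
$1-C\eta$ to $\{N\le\eta^{-d-2}K\}\cup H_q$. The union of these sets over the components
satisfies \eqref{eq:G}. \qed

\subsection{An envelope inequality}
In the rest of this appendix, $\Phi$ is a polynomial of degree at most $D$. For a Gaussian
$q=\cN(m,LL^T)$, let $\mathsf a(q)=e^{-\KL[q\Vert\pi]}$. With $u=L^{-1}(y-m)$, direct computation
gives
\begin{equation}\label{eq:a}
\mathsf a(q)=\frac{e^{d/2}}{\gamma(0)}\,|\det L|\,\frac{e^{-\E_q\Phi}}Z,\qquad
\mathsf a(q)q(y)=e^{d/2}e^{-|u|^2/2}\,\frac{e^{-\E_q\Phi}}Z .
\end{equation}

\begin{lemma}\label{lem:envelope}
There are constants $c_*,C>0$, depending only on $d$ and $D$, such that
$c_*\mathsf a(q)\le1/\inf N$ for every Gaussian $q$. Moreover, for every $M>0$,
\[
h_M(y)=\sup\{\mathsf a(q)q(y):c_*\mathsf a(q)\ge1/M\}
\qquad\text{satisfies}\qquad\int h_M\le C\,F(M).
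\]
The supremum of the empty set is taken to be zero.
\end{lemma}

\begin{proof}
\textbf{Step 1. Every Gaussian has a flat core.}
Let $Q(u)=\Phi(m+Lu)$, with standard deviation $\sigma$ under $\gamma$. Each polynomial of mean
zero and variance one takes a negative value. Those of degree at most $D$ form a compact set. So
there are $c_0,C_0>0$, independent of $Q$, and a point $u_0$ with
\[
|u_0|\le C_0,\qquad Q(u_0)\le\E_q\Phi-c_0\sigma .
\]
By (P2), $Q$ oscillates by at most $1$ on $u_0+2rB$, where $r=c_1/(1+\sigma)$ and $c_1\le1$ is a
small constant. Call $m+L(u_0+rB)$ the core of $q$. At each point $z$ of the core, $rL$ is flat.
Together with \eqref{eq:a}, this gives
\begin{equation}\label{eq:core}
\pi(z)\ge e^{c_0\sigma-1}\,\frac{e^{-\E_q\Phi}}Z,\qquad
\frac1{N(z)}\ge\frac{c\,e^{c_0\sigma}}{(1+\sigma)^d}\,\mathsf a(q)\ge c_*\mathsf a(q).
\end{equation}
The first claim follows. In addition, the core of every $q$ in the definition of $h_M$ lies in
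$A=\{N\le M\}$.

\textbf{Step 2. Contraction to the cores.}
Assume that there is at least one such $q$, and fix a truncation level $R$. The quantities
$\E_q\Phi$ and $\sigma^2$ are polynomials in $m$, $L$ and the coefficients of $\Phi$. By (O1) we
can therefore choose, uniformly definably in $y$, a Gaussian $q$ and a point $u_0$ as in Step 1
such that
\[
c_*\mathsf a(q)\ge1/M,\qquad \mathsf a(q)q(y)\ge\tfrac12\min\{h_M(y),R\}.
\]
Let $V(y)=m+Lu_0-y$ and $u=L^{-1}(y-m)$. The point $T_sy=y+sV(y)$ lies in the core of $q$
whenever
\[
1-\tau\le s\le1,\qquad\tau=\frac r{1+C_0+|u|}.
\]
Since $P_y(0)=1$, (P1) gives $\int_{1-\tau}^1|P_y(s)|\,\dd s\ge c\tau^{d+1}$. We also have
$\tau^{d+1}e^{c_0\sigma}\ge c\,e^{-|u|^2/2}$. By \eqref{eq:core} and \eqref{eq:a}, for almost
every $y$,
\[
\int_0^1(\pi1_A)(T_sy)\,|P_y(s)|\,\dd s
\ge c\,\tau^{d+1}e^{c_0\sigma}\,\frac{e^{-\E_q\Phi}}Z
\ge c\min\{h_M(y),R\}.
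\]
Integrate in $y$. By \eqref{eq:area}, the left side integrates to at most $C\pi(A)$. Let
$R\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kl}}

\textbf{Step 1. An upper bound for the random mixture.}
We prove that, for all $\eta\in(0,1]$ and all $M$ with $p=F(M)>0$,
\begin{equation}\label{eq:upper}
\KL_K\le\log\frac1p+\log\Bigl(1+\frac{CpM}{\eta^dK}\Bigr)+C\min\{1,\sqrt{\eta/p}\}.
\end{equation}
By symmetry, $\E\,\KL[\rho\Vert\pi]=\E\int q_{X_1}\log(\rho/\pi)$. Jensen's inequality in
$X_2,\dots,X_K$ bounds this by
\[
\log\frac1p+\E\log(U+R),\qquad
U=\frac{p\,q_X(Y)}{K\pi(Y)},\qquad R=\frac{p\bar\rho(Y)}{\pi(Y)} .
\]
Let $\Delta=\Phi(Y)-\Phi(X)$. Flatness and (P2) give $|\Delta|\le C\eta(1+|\xi|)^D$, so
$\E\Delta^2\le C\eta^2$. By \eqref{eq:height}, $U\le\beta e^\Delta$ with $\beta=CpM/(\eta^dK)$.
Thus
\[
\log(U+R)\le\log(1+\beta)+|\Delta|+\log_+R .
\]
It remains to bound $\E\log_+R$.

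Let $J$ be the absolute Jacobian of $\theta\mapsto\theta+\eta L(\theta)\xi$ at $\theta=X$, and put
$W=p\bar\rho(Y)J/\pi(X)$. For fixed $\xi$, \eqref{eq:area} with $\phi=\bar\rho$ gives
$\E[W\mid\xi]\le C$. For almost every fixed $X$, the Jacobian is a polynomial in $\xi$ of degree
at most $d$ that equals $1$ at $\xi=0$. So (P3) gives $\E\log_+^2(1/J)\le C$. Since
$R=We^\Delta/J$ and $\log_+^2W\le W$, we obtain
\[
\E\log_+^2R\le C .
\]
In particular $\E\log_+R\le C$.

For $t\ge1$ and $x\ge0$ we have $x\min\{\log_+x,t\}\le(t+1)(x-1)_+$. Apply this with
$x=p\bar\rho/\pi$, integrate against $\pi/p$, and use \eqref{eq:dom}:
\[
\E\log_+R\le\E\min\{\log_+R,t\}+\frac{\E\log_+^2R}t\le\frac{Ct\eta}p+\frac Ct .
\]
If $\eta\le p$, choose $t=\sqrt{p/\eta}$. This proves \eqref{eq:upper}.

\textbf{Step 2. Proof of (b).}
Take $M=\eta^{d+2}K$ in \eqref{eq:upper}; the case $F(M)=0$ is trivial. Then
\[
e^{-\KL_K}\ge p\,e^{-C\sqrt{\eta/p}}\ge p-C\sqrt\eta .
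\]
For the converse, take any $\rho\in\mathcal G_K$ and the set $G$ from \eqref{eq:G}. The Jensen
and Cauchy--Schwarz inequalities give
\[
e^{-\KL[\rho\Vert\pi]/2}\le\int\sqrt{\rho\pi}\le\sqrt{\pi(G)}+\sqrt{\rho(G^c)} .
\]
Squaring gives the right inequality in (b).

\textbf{Step 3. Proof of (a).}
With $\eta=1$, \eqref{eq:upper} reads $\KL_K\le\log(1/F(M)+CM/K)+C$. Minimizing over $M$ gives
$\KL_K\le\Gamma(K)+C$.

For the converse, let $\rho=\sum_kw_kq_k\in\mathcal G_K$. Suppose $H$ is integrable and
$H\ge\mathsf a(q_k)q_k$ for every $k$. Then
\[
\E_{q_k}\log(H/\pi)\ge\log\mathsf a(q_k)+\KL[q_k\Vert\pi]=0,
\]
so Jensen's inequality gives
\begin{equation}\label{eq:H}
\KL[\rho\Vert\pi]\ge\E_\rho\log(\rho/H)\ge-\log\int H .
\end{equation}
Let $H$ be the sum of $h_M$ and of those $\mathsf a(q_k)q_k$ for which $c_*\mathsf a(q_k)<1/M$.
Lemma~\ref{lem:envelope} gives $\int H\le C(F(M)+K/M)$. Choose $M=Ke^{\Gamma(K)-1}$. Then
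$\log(M/K)<\Gamma(K)$, so \eqref{eq:Gamma} forces $F(M)\le e^{-\Gamma(K)}$. Hence
$\int H\le Ce^{-\Gamma(K)}$, and \eqref{eq:H} gives $\KL_K\ge\Gamma(K)-C$.

\textbf{Step 4. Proof of (c).}
The first claim of Lemma~\ref{lem:envelope} gives $\KL_1\ge\log\inf N-C$. Conversely, for
$q=\cN(\theta,L(\theta)L(\theta)^T)$, (P2) gives $\E_q\Phi\le\Phi(\theta)+C$. So
$\mathsf a(q)\ge c/N(\theta)$ by \eqref{eq:a}. Finally, \eqref{eq:H} with
$H=\sum_k\mathsf a(q_k)q_k$ gives $\KL_K\ge\KL_1-\log K$, and $\KL_K\le\KL_1$ is immediate. \qed

\section{Proofs for the small-noise limit}\label{app:noise}

Constants may now depend on $f$, and $n$ is large. We write $v_n$ and $F_n$ for the quantities in
\eqref{eq:N} associated with $\pi_n$.

\subsection{Volume asymptotics and comparisons}
Parameter integrals of globally subanalytic functions, when finite, are sums of products of such
functions and their logarithms \cite{cm}. Globally subanalytic functions of one variable have
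Puiseux expansions. Consequently, let $S_t$ be a uniformly bounded semialgebraic family of sets.
Then each of $|S_t|$ and $\int_{S_t}e^{-|\theta|^2/2}\dd\theta$ either vanishes for small $t>0$
or is asymptotic to $c\,t^\alpha|\log t|^\beta$, with $c>0$, $\alpha\in\Q$ and an integer
$\beta\ge0$. Since $\omega_t(\theta)$ is semialgebraic in $(t,\theta)$, this gives the existence
of $\alpha(b)$. The positive semialgebraic function $\sup_\theta\omega_t(\theta)$ is asymptotic to
a multiple of a rational power of $t$, which gives $\lambda_G$.

For a semialgebraic set $S\subset\{f\le1\}$, let
$I_S(t)=\int_{S\cap\{f\le t\}}e^{-|\theta|^2/2}\dd\theta$. Then
\[
\int_Se^{-\Phi_n}=\int_0^\infty e^{-x}I_S(x/n)\,\dd x .
\]
If $I_S(t)\sim c\,t^\alpha|\log t|^\beta$, dominated convergence shows that this integral is
asymptotic to $c'n^{-\alpha}(\log n)^\beta$ with $c'>0$. If $I_S$ vanishes near zero, the integral
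is exponentially small. The region $\{f>1\}$ contributes $O(e^{-n})$ to $Z_n$.

Taking $S=\{f\le1\}$ defines $\lambda$ and $\nu$, and $\lambda>0$ because $\{f=0\}$ is null. The
same asymptotics show that $nf$ converges in law under $\pi_n$ to a Gamma distribution with shape
$\lambda$. In particular, $nf$ is tight in $(0,\infty)$. Taking ratios shows that
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\pi_n(S)\text{ exists for every semialgebraic set }S .
\end{equation}

The prior term of $\Phi_n$ is nonnegative, and it is bounded on $\{f\le1\}$. We therefore have
\begin{align}
v_n(\theta)&\le\omega_{f(\theta)+C/n}(\theta)&&\text{if }f(\theta)\le\tfrac12,\label{eq:cmp1}\\
v_n(\theta)&\ge c_T\,\omega_t(\theta)&&\text{if }t\le T/n\le1 .\label{eq:cmp2}
\end{align}
For \eqref{eq:cmp1}, note that $nf\le\Phi_n(\theta)+1$ on a flat ellipsoid centered at $\theta$.
For \eqref{eq:cmp2}, note that $0\le\Phi_n\le T+C$ on an ellipsoid inside $\{f\le t\}$. By (P2),
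shrinking it by a constant factor makes it flat.

If $1/T\le nf(\theta)\le T$, the same shrinking argument applied to $nf$ gives
$\omega_{f(\theta)+C/n}(\theta)\le C_T\,\omega_{2f(\theta)}(\theta)$. Since $\Phi_n$ is bounded on
this set, \eqref{eq:typical} follows.

\subsection{Proof of Theorem~\ref{thm:universal}}
Optimality was shown in Section~\ref{ssec:sphere}. For the upper bound, fix $T$ and let
$\Omega=\{f\le T/n\}$. We prove that
\begin{equation}\label{eq:count}
\int_\Omega N\,\dd\pi_n=\int_\Omega\frac{\dd\theta}{v_n(\theta)}\le C_T\,n^{(d-1)/4}.
\end{equation}
Tightness of $nf$ and Markov's inequality then show that, for each $\delta>0$, there is $M$ with
$F_n(Mn^{(d-1)/4})\ge1-\delta$ for all large $n$. The theorem follows from
Theorem~\ref{thm:kl}(b), by taking $\delta$ and $\eta$ small.

\textbf{Step 1. Covering by convex sets.}
Let $S$ be the set of triples $(x,a,b)\in\R^{d-1}\times\R\times\R$ such that $[a,b]$ is a
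connected component of $\{t:(x,t)\in\Omega\}$. As $n$ varies, these sets form a uniformly bounded
semialgebraic family of dimension at most $d-1$.

The Yomdin--Gromov lemma \cite{burguet,pw} states that each set in such a family is the union of
the images of at most $C$ maps defined on $(0,1)^{d-1}$, whose derivatives up to order two are
bounded by $C$. Write one such map as $u\mapsto(x(u),a(u),b(u))$. Divide its domain into
$\lceil n^{1/4}\rceil^{d-1}$ equal cubes. For each cube, let $H$ be the closed convex hull of the
segments $\{x(u)\}\times[a(u),b(u)]$, with $u$ in the cube. In total we obtain at most
$Cn^{(d-1)/4}$ convex sets, and they cover $\Omega$.

\textbf{Step 2. The potential is bounded on each set.}
Consider a convex combination $(\bar x,\bar t)=\sum_i\kappa_i(x(u_i),t_i)$, with
$a(u_i)\le t_i\le b(u_i)$ and all $u_i$ in one cube. Put $\bar u=\sum_i\kappa_iu_i$. Taylor's
formula at $\bar u$ gives
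\[
|\bar x-x(\bar u)|\le Cn^{-1/2},\qquad
a(\bar u)-Cn^{-1/2}\le\bar t\le b(\bar u)+Cn^{-1/2}.
\]
So every point of $H$ is within $Cn^{-1/2}$ of $\Omega$. Since $f$ is smooth and nonnegative,
$|\nabla f|^2\le Cf$ on bounded sets, and $\sqrt f$ is Lipschitz there. Thus $0\le\Phi_n\le C_T$
on $H$.

\textbf{Step 3. Each set contributes a constant.}
Suppose $|H|>0$. John's theorem gives $z$ and $L$ with $z+LB\subset H\subset z+dLB$. By (P2), the
gradient of $u\mapsto\Phi_n(z+Lu)$ is bounded by $C_T$ on $(d+1)B$. So $c_TL$ is flat at every
point of $H$, and $v_n\ge c_T|H|$ on $H$. Hence $\int_H\dd\theta/v_n\le C_T$. Summing over the
cover proves \eqref{eq:count}. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}

\textbf{Step 1. Proof of (a).}
We claim that $\sup_\theta e^{-\Phi_n}v_n\asymp n^{-\lambda_G}$. The lower bound follows from
\eqref{eq:cmp2} with $t=1/n$. If $x=nf(\theta)\le n/2$, then \eqref{eq:cmp1} gives
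\[
e^{-\Phi_n}v_n\le Ce^{-x}\bigl((x+C)/n\bigr)^{\lambda_G}\le Cn^{-\lambda_G}.
\]
Otherwise $\Phi_n(\theta)>n/2$. A flat ellipsoid at $\theta$ lies in the ball of radius
$(2\Phi_n(\theta)+2)^{1/2}$ about the origin, so $e^{-\Phi_n}v_n$ is exponentially small. This
proves the claim. Thus $\inf N\asymp Z_nn^{\lambda_G}$, and Theorem~\ref{thm:kl}(c) gives (a).

\textbf{Step 2. Proof of (b).}
By Theorem~\ref{thm:kl}(a), it suffices to find the limit of $\Gamma(K)/\log n$. Note that
$\Lambda(s)<\infty$, since $\alpha(b)<\infty$ for $b>d/2$, as balls near a zero of $f$ show.

Let $b$ be rational with $\alpha(b)<\infty$. On $\{\omega_{1/n}\ge n^{-b}\}$, the potential
$\Phi_n$ is bounded, and \eqref{eq:cmp2} gives $N\le CZ_nn^b$. Hence
$F_n(CZ_nn^b)\ge n^{\lambda-\alpha(b)+o(1)}$. Using $M=CZ_nn^b$ in \eqref{eq:Gamma} and
minimizing over $b$ gives $\limsup\Gamma(K)/\log n\le\Lambda(s)-\lambda$.

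Conversely, let $x<\Lambda(s)$ and choose a rational $b\in(x+s,\Lambda(s)+s)$. The definition of
$\Lambda$ forces $\alpha(b)\ge\Lambda(s)>x$. Put $M=n^{x+s-\lambda}$ and $t=(\log n)^2/n$. The
mass of $\{f>t/2\}$ is smaller than every power of $1/n$. If $f(\theta)\le t/2$ and
$N(\theta)\le M$, then \eqref{eq:cmp1} gives
\[
\omega_t(\theta)\ge v_n(\theta)\ge Z_n/M=n^{-x-s+o(1)}\ge t^b .
\]
Since $\pi_n\le1/Z_n$, it follows that $F_n(M)\le n^{\lambda-x}$ for large $n$. In
\eqref{eq:Gamma}, the first term is then at least $(x-\lambda)\log n$ for all thresholds up to
$M$. The second is at least $(x-\lambda)\log n-\log2$ for all larger thresholds. Letting
$x\uparrow\Lambda(s)$ proves (b).

\textbf{Step 3. Proof of (c).}
For rational $b$, the set
\[
S_b=\{\theta:0<f(\theta)\le\tfrac12,\ \omega_{2f(\theta)}(\theta)\ge f(\theta)^b\}
\]
is semialgebraic and increases with $b$. By \eqref{eq:limit}, $G(b)=\lim_n\pi_n(S_b)$ exists.

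Fix $s\in\R$ and rationals $b_0<\lambda+s<b_1$. On $\{1/T\le nf\le T\}$, \eqref{eq:typical} and
$Z_n=n^{-\lambda+o(1)}$ show that, for large $n$,
\[
\theta\in S_{b_0}\ \Longrightarrow\ N(\theta)\le n^s\ \Longrightarrow\ \theta\in S_{b_1}.
\]
Letting $n\to\infty$ and then $T\to\infty$ gives
\[
G(b_0)\le\liminf_nF_n(n^s)\le\limsup_nF_n(n^s)\le G(b_1).
\]
So $F_n(n^s)$ converges to $F_\infty(s)=\inf_{b>\lambda+s}G(b)$ at every continuity point of this
nondecreasing, right-continuous function. The bound $N\ge|B|/e$ gives $F_\infty(s)=0$ for $s<0$.
Estimate \eqref{eq:count} and tightness give $F_\infty(s)=1$ for $s\ge(d-1)/4$.

At a continuity point $s>0$, monotonicity gives $F_n(\kappa\lceil n^s\rceil)\to F_\infty(s)$ for
every fixed $\kappa>0$. Apply Theorem~\ref{thm:tv} and Theorem~\ref{thm:kl}(b), whose constants
do not depend on $n$. Let $n\to\infty$ and then $\eta\to0$. \qed

\end{document}
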